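\documentclass[11pt,journal,oneside,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\DP}{D^{\mathrm{Pr}}}

\begin{document}
\title{Limits of Preemption in Case of Failure for Two-Class Cognitive Radio Queues: A Fourth-Moment Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine when a link that preempts only at channel failures can protect its high priority traffic. We consider two Poisson classes, service-resume transmission, and a traffic-independent channel with independent operating and recovery periods. High priority packets are served in order of arrival. We fix the distribution of the operating period $Y$. The recovery times and packet lengths range over all distributions with finite variance, and the low priority class uses at most a fixed fraction, less than one, of the leftover capacity. We ask whether the average high priority system time stays within a bounded number of mean channel cycles of its value under preemptive priority. For the \emph{preemption in case of failure} discipline of Azarfar, Frigon and Sans\`o, it does if and only if $E[Y^4]<\infty$. For the best work-conserving discipline that preempts only at failures, it does if and only if $\PP(Y>y)=O(y^{-4})$. If the link may idle but must still carry all low priority traffic, the exact condition is $E[Y^2]<\infty$. Whenever a condition fails, we construct links on which the preemptive system time tends to zero while that of every discipline in the corresponding family tends to infinity.
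\end{abstract}

\section{Introduction}

A cognitive radio link that uses opportunistic spectrum access loses its channel from time to time and must recover before it transmits again. These failures are also convenient instants for rescheduling, because the transmission has stopped anyway. Azarfar, Frigon and Sans\`o~\cite{afs} turned this observation into a service discipline, \emph{preemption in case of failure} (FP). A low priority (LP) packet keeps the channel until it is completed or the channel fails, and high priority (HP) packets go first after each recovery. For short exponential operating periods, they observed that FP performs almost as well as preemptive priority.

Our objective is to find how far this observation extends to other operating periods, and how much a different discipline could improve on FP without preempting at any other instants.

\subsection{Related Work}

The analysis of FP in~\cite{afs} assumes exponential operating periods. It is exact for exponential LP packet lengths and gives approximations and bounds otherwise. General operating periods were studied for a single class by Federgruen and Green~\cite{fg} and by Sengupta~\cite{sengupta}. We use the idea, found in~\cite{ott,sengupta}, of obtaining a random walk by measuring work by the busy period that it generates.

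Limited preemption has been analyzed when the preemption points belong to the job, as with the noninterruptible portions of Schrage~\cite{schrage} and the checkpoints of Scully and Harchol-Balter~\cite{shb}. Recent work treats priority queues with preemption overhead~\cite{rps}. In our problem the preemption points belong to the channel, which also determines when the HP queue empties. This dependence is the source of our results.

Deliberate idling does not reduce linear holding costs in the classical non-preemptive Poisson queue~\cite{my}, but it can help in polling systems~\cite{cns}. Rules based on the elapsed length of a spectrum opportunity have been used to limit collisions with primary users~\cite{hld}. Our idling discipline is a rule of this kind, used for a different purpose.

Finally, it is classical that uniform moment bounds for the overshoot of a random walk with small drift involve two additional moments of the step~\cite{mogulskii,lotov}. We prove a version that is uniform over the upward steps and assumes only a bound on their mean. We know of no earlier result that identifies the operating periods for which FP, or any discipline with the same restriction, approximates preemptive priority.

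\subsection{Contributions}

We give necessary and sufficient conditions on the operating period $Y$ for the HP delay penalty to be bounded uniformly over recovery times and two-class Poisson traffic (Theorem~\ref{thm:main}). An LP packet blocks the link for at most the rest of one operating period, so one might expect a finite variance to suffice. In fact FP needs a finite \emph{fourth} moment. We prove a lower bound for all work-conserving disciplines that preempt only at failures, which shows that they can relax this condition only to $\PP(Y>y)=O(y^{-4})$. A new \emph{reserve} discipline attains this limit. A second new discipline, which we call \emph{age-limited}, sometimes idles and needs only a finite variance, provided that the LP load is at most a fixed fraction $\theta<1$ of the leftover capacity. This is also best possible.

The fourth moment has a simple explanation. An LP transmission of length $y$ builds an HP backlog of order $y$, whose total cost is proportional to $y^2$. Moreover, when recoveries are short and the HP load is high, the HP backlog approaches zero like a diffusion. It spends about $y^2$ cycles at levels from which only an operating period of length about $y$ can empty it. The periods in which the LP class obtains the channel are therefore biased by a further factor $y^2$.

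Section~\ref{sec:model} presents the model and the main result. Section~\ref{sec:single} studies the HP class alone. Section~\ref{sec:upper} uses these results to analyze the three disciplines, and Section~\ref{sec:lower} gives the lower bounds and a case study. Section~\ref{sec:conclusion} concludes the paper.

\section{Cognitive Radio Queue Model}
\label{sec:model}

\subsection{Channel and traffic}

We use the model of~\cite{afs} with two classes. Cycle $n$ consists of an operating period $[t_n,t_n+Y_n)$, which ends with a \emph{failure}, followed by a recovery period of length $R_n$. The $Y_n$ are copies of $Y>0$ and the $R_n$ are copies of $R>0$. We choose the time unit so that $E[Y]=1$. Packets of class $i$ arrive as a Poisson process of rate $\lambda_i>0$ and have lengths (real service times) distributed as $T_i>0$. Class 1 is HP and class 2 is LP. All these variables are independent. The link transmits at rate one during operating periods, and interrupted packets are resumed. The system is empty at $t_1=0$.

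The mean cycle length, the loads, and the capacity left over by the HP class are
\begin{equation}
m=1+E[R],\qquad \rho_i=\lambda_iE[T_i],\qquad \eps=\frac1m-\rho_1 .
\end{equation}
The availability of the link is $1/m$. An \emph{instance} is a choice of $R,\lambda_1,T_1,\lambda_2,T_2$ such that $R,T_1,T_2$ have finite second moments and $\rho_2<\eps$. Note that $\eps\le1-\rho_1$ and $\rho_1E[R]<1$.

\subsection{Service disciplines}

A discipline may be randomized and may use all distributions, the entire past, and the lengths of the packets that have arrived. It does not know the future. HP packets are served in order of arrival.

A \emph{segment} is a maximal uninterrupted transmission of one LP packet. A discipline is \emph{failure-preemptive} if every segment ends with the completion of its packet or with a failure. It is \emph{work-conserving} if it transmits whenever the channel is operating and a packet is present. It is \emph{stable} if it transmits $\rho_2t+o(t)$ units of LP work by time $t$, almost surely. Work-conserving disciplines are stable, since $\rho_1+\rho_2<1/m$.

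FP is the work-conserving failure-preemptive discipline that serves each class in order of arrival and starts a segment only when no HP packet is present. Preemptive priority is denoted by Pr. The average HP system time under a discipline $\pi$ is
\begin{equation}
D^\pi=\limsup_{n\to\infty}\frac{E[\text{total system time of the HP packets arriving in cycles }1,\dots,n]}{\lambda_1mn}.
\end{equation}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Fix the distribution of $Y$ and a number $\theta\in(0,1)$. Consider any of the following families $\Pi$ with its condition.
\begin{center}
\begin{tabular}{|c|l|l|}
\hline
Case & Family $\Pi$ & Condition\\
\hline
1 & FP alone & $E[Y^4]<\infty$\\
2 & Work-conserving failure-preemptive disciplines & $\sup_y y^4\,\PP(Y>y)<\infty$\\
3 & Stable failure-preemptive disciplines & $E[Y^2]<\infty$\\
\hline
\end{tabular}
\end{center}

(a) If the condition holds, there is a constant $C_0$ such that every instance with $\rho_2\le\theta\eps$ admits a discipline $\pi\in\Pi$ with
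\[
D^\pi\le\DP+C_0\,m .
\]
In cases 1 and 2, $C_0$ depends only on the distribution of $Y$. In case 3 it also depends on $\theta$.

(b) If the condition fails, there is a sequence of instances with $\rho_2=\theta\eps$, each with constant recovery time and constant packet lengths, along which
\[
m\to1,\qquad \DP\to0,\qquad \inf_{\pi\in\Pi}D^\pi\to\infty .
\]
\end{theorem}

Throughout, $C$ and $c$ are positive constants that depend only on the distribution of $Y$ and may change from line to line. \emph{Backlog} means unfinished work. We use one independence fact repeatedly. The length of a segment is determined by the channel and by the history at its start, so it is independent of the HP arrivals after that start.

\section{Single Traffic Class Analysis}
\label{sec:single}

Let $A(t)$ be the HP work that arrives in $[0,t]$, and let $Z(t)$ be $A(t)$ minus the operating time in $[0,t]$. Under Pr, the HP class behaves as if it were alone. Its backlog is
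\begin{equation}
V(t)=Z(t)+I(t),\qquad I(t)=\sup_{u\le t}(-Z(u)),
\label{eq:reflect}
\end{equation}
and $I(t)$ is the operating time that it leaves unused.

\subsection{System time}

We first convert operating time into real time.

\begin{lemma}\label{lem:wald}
Let $t\le t'$ be stopping times. Suppose that $t$ is in an operating period or is a failure instant, and that a packet is completed at $t'$. If $\Gamma$ is the operating time between them, then, conditionally on the history at $t$,
\[
E[t'-t]\le E[\Gamma]+C\,E[R]\,(1+E[\Gamma]).
\]
\end{lemma}
\begin{IEEEproof}
Let $k$ be the number of failures in $[t,t')$. The event $\{k\ge j\}$ is decided at the $j$th failure from $t$ on, so it is independent of the recovery and operating periods that follow this failure. Wald's identity gives $E[t'-t]=E[\Gamma]+E[k]E[R]$. The first $k-1$ of these operating periods lie between $t$ and $t'$, so the sum of $\min(Y,1)$ over all $k$ of them is at most $\Gamma+1$. Wald's identity then gives $E[k]\,E[\min(Y,1)]\le E[\Gamma]+1$.
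\end{IEEEproof}

Put $r=\rho_1+\eps/2$ and $W=\sup_{k\ge0}\sum_{i=1}^k(rR_i-(1-r)Y_i)$. The steps of this walk have mean $-\eps m/2$. We recall two facts about the maximum of a random walk whose steps $X$ have negative mean~\cite[Ch.~X]{asmussen}. Its expectation is finite if $E[(X^+)^2]<\infty$, and it is at most $\mathrm{Var}(X)/(2|E[X]|)$ (Kingman's bound).

\begin{lemma}\label{lem:pr}
For every $Y$ and every instance,
\[
\DP\le Cm\left(\frac{\lambda_1E[T_1^2]}{\eps}+E[T_1]+E[W]+E[R]+E[R^2]\right)<\infty .
\]
\end{lemma}
\begin{IEEEproof}
By~\eqref{eq:reflect}, $V\le V'+V''$. Here $V'$ is the backlog of the HP traffic at an uninterrupted server of rate $r$, and $V''$ is the backlog of a fluid of rate $r$ sent over the channel. The Pollaczek--Khinchine formula gives $E[V'(t)]\le\lambda_1E[T_1^2]/\eps$. At a failure, $V''$ is stochastically at most $W$, and it grows by at most $R$ before the next failure. Its time average is thus at most $E[W]+E[R]+E[R^2]$. Poisson arrivals see these time averages. A packet waits on average $E[R^2]/(2m)$ for the end of a current recovery, and Lemma~\ref{lem:wald} then applies with $\Gamma$ equal to the backlog that it found plus its own length.
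\end{IEEEproof}

\subsection{The operating period in which the queue empties}

Start the HP queue with backlog $v$ at the beginning of an operating period. We say that it \emph{empties} at the first instant when the channel is operating and the backlog is zero.

Let $\tilde A(u)$ be the HP work that arrives during the first $u$ units of operating time, and let $B(w)=\inf\{u:u-\tilde A(u)\ge w\}$. This is the M/G/1 busy period started by work $w$. As is well known~\cite{asmussen}, $B$ has stationary independent increments, and
\begin{equation}
E[B(w)]=\frac{w}{1-\rho_1},\qquad \mathrm{Var}(B(w))=\frac{w\lambda_1E[T_1^2]}{(1-\rho_1)^3},\qquad E[e^{-pB(w)}]=e^{-w\Phi(p)},
\label{eq:busy}
\end{equation}
where $\Phi$ is the inverse of $\psi(\eta)=\eta-\lambda_1E[1-e^{-\eta T_1}]$.

Let $Q_n$ be the HP work that arrives during $R_n$, and put
\[
S_n=B(v+Q_1+\dots+Q_{n-1})-(Y_1+\dots+Y_{n-1}).
\]
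If the queue has not emptied before period $n$, it empties in that period exactly when $S_n<Y_n$, and it does so at time $t_n+S_n$. Since $B$ is independent of the $Q_n$ and $Y_n$,
\begin{equation}
S_1=B(v),\qquad S_{n+1}=S_n-Y_n+\xi_n,\qquad 1-E[\xi_n]=\frac{\eps m}{1-\rho_1}>0,
\label{eq:walk}
\end{equation}
where the $\xi_n\ge0$ are independent copies of $B(Q_1)$, independent of $S_1$ and of the $Y_n$. Define
\[
U_n=S_n-Y_n,\qquad N=\min\{n:U_n<0\},\qquad \chi=-U_N .
\]
The queue empties in period $N$, and $\chi\le Y_N$ is the part of that period which then remains. A subscript $x$ denotes conditioning on $S_1=x\ge0$. Let $G_x(z)=E_x[\#\{n\le N:S_n\le z\}]$.

\begin{lemma}\label{lem:walk}
Suppose that $Y$ is unbounded and $E[Y^2]<\infty$. For every instance, every $x\ge0$ and every measurable $h\ge0$,
\begin{align}
E_x[\chi]&\le C(1+x),\label{eq:linear}\\
E_x[h(Y_N)]&\le C\,E\big[(1+Y)(1+\min(x,Y))\,h(Y)\big],\label{eq:bias}\\
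\PP_x(\chi\ge1)&\ge c.\label{eq:unit}
\end{align}
\end{lemma}
\begin{IEEEproof}
The walk has negative drift, so $E_x[N]<\infty$, and Wald's identity gives $E_x[\chi]\le E_x[N]<\infty$. Fix $z\ge0$. Let $f$ be the nondecreasing concave function on the real line with $f(0)=0$ and $f'(u)=\min(z+1,(z+1-u)^+)$. Since $E[\xi_n]<1$, Jensen's inequality gives
\[
E[f(u+\xi_n-Y)]\le E[f(u+1-Y)]\le f(u)-c_0\mathbf 1\{0\le u\le z\},
\]
where $c_0=\frac12E[((1-Y)^+)^2]>0$. The second inequality uses the tangent at $u$, and the fact that $f''=-1$ on $(u,u+1)$ when $0\le u\le z$. Apply it to the walk $U_n$ stopped at $N$. We have $f(U_1)\le(z+1)x$, and $f$ is at least $-(z+1)\chi$ along the stopped walk. Hence
\[
c_0\,E_x[\#\{n<N:U_n\le z\}]\le(z+1)(x+E_x[\chi]).
\]
As $S_{n+1}\ge U_n$, it follows that
\begin{equation}
G_x(z)\le1+c_0^{-1}(z+1)(x+E_x[\chi]).
\label{eq:green}
\end{equation}
The variable $Y_n$ is independent of $S_n$ and of $\{n\le N\}$, so
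\begin{equation}
E_x[h(Y_N)]=\sum_nE_x[h(Y_n);\,n\le N,\ S_n<Y_n]\le E[h(Y)G_x(Y)].
\label{eq:comp}
\end{equation}
Choose $z_0$ with $E[Y(1+Y);Y>z_0]\le c_0/2$. By~\eqref{eq:green} and~\eqref{eq:comp},
\[
E_x[\chi]\le z_0+E_x[Y_N;Y_N>z_0]\le z_0+1+\tfrac12(x+E_x[\chi]),
\]
which proves~\eqref{eq:linear}. Thus $G_x(z)\le C(1+z)(1+x)$. The Markov property at the first $n$ with $S_n\le z$ also gives $G_x(z)\le\sup_{x'\le z}G_{x'}(z)\le C(1+z)^2$. Substituting these bounds in~\eqref{eq:comp} proves~\eqref{eq:bias}.

By~\eqref{eq:bias} there is $z_1$, depending only on $Y$, with $\PP_x(Y_N>z_1)\le1/2$. So with probability at least $1/2$, some $n\le N$ has $S_n\le z_1$. At the first such $n$, the event $Y_n>z_1+1$ forces $\chi>1$. This proves~\eqref{eq:unit} with $c=\PP(Y>z_1+1)/2$.
\end{IEEEproof}

For unbounded $Y$, inequality~\eqref{eq:bias} gives
\begin{equation}
\sup_xE_x[\chi]\le C\ \text{ if }E[Y^3]<\infty,\qquad \sup_xE_x[\chi^2]\le C\ \text{ if }E[Y^4]<\infty .
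\label{eq:moments}
\end{equation}
If $\PP(Y>y)=O(y^{-4})$, then each dyadic range of $1+Y$ contributes at most $C$ to $E[(1+Y)^4]$, and $(1+x)E[(1+Y)^3;Y>x]\le C$. In this case~\eqref{eq:bias} gives, for all $w\ge0$,
\begin{equation}
E_x[Y_N^2;Y_N>w]\le C\left(1+\log^+\frac{1+x}{1+w}\right).
\label{eq:log}
\end{equation}

\subsection{Busy periods}

\begin{lemma}\label{lem:clear}
Let $E[Y^2]<\infty$. Start the HP queue with backlog $v$ at a stopping time that is in an operating period or is a failure instant. Given the past, the expected time until it empties is at most $C(1+v)/\eps$.
\end{lemma}
\begin{IEEEproof}
The time spent in the current period is at most $B(v)$, whose mean is at most $v/\eps$. If the queue does not empty there, the walk~\eqref{eq:walk} starts in the next period from a position at most $B(v)+\xi_0$, where $\xi_0$ accounts for the intervening recovery. This bound has mean at most $1+v/(1-\rho_1)$.

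Wald's identity and~\eqref{eq:linear}, which is trivial for bounded $Y$, give $(1-E[\xi_n])E_x[N]\le x+E_x[\chi]\le C(1+x)$. The expected number of further operating periods is therefore at most $C(1+v)/(\eps m)$. By Wald's identity again, each of them, together with the preceding recovery, contributes $m$ to the expected time.
\end{IEEEproof}

\section{Priority Queueing}
\label{sec:upper}

In this section we prove Theorem~\ref{thm:main}(a). We first bound the HP penalty in terms of the segments, and then examine each discipline.

\subsection{Cost of the low priority segments}

Consider one LP packet. Let $s_1,\dots,s_\nu$ be the lengths of its segments, and let $u_j$ be the remaining length of the operating period when segment $j$ starts. Then $s_j\le u_j$, with equality for $j<\nu$. Let $u_0$ be the remaining length of the operating period when the packet arrives, with $u_0=0$ during a recovery.

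\begin{lemma}\label{lem:cost}
Let $E[Y^2]<\infty$. Let $\pi$ be a failure-preemptive discipline that never leaves an operating channel unused while an HP packet is present, and that starts segments only when the HP backlog is below $4$. Suppose that for some $K\ge1$ the following hold for every packet, conditionally on its length and on the history at its arrival. For an LP packet and every $j\ge2$:
\begin{itemize}
\item[] (C1) $E[u_1]\le K+E[u_0]$;
\item[] (C2) $\PP(u_j\ge1,\ \nu\ge j)\ge\PP(\nu\ge j)/K$;
\item[] (C3) $E[u_j^2;\nu\ge j]\le K\,E[1+s_{j-1};\nu\ge j]$.
\end{itemize}
For an HP packet:
\begin{itemize}
\item[] (C4) the segments that start during its stay have expected total length at most $K$.
\end{itemize}
Then $D^\pi\le\DP+C_Km$, where $C_K$ depends only on $K$ and the distribution of $Y$.
\end{lemma}
\begin{IEEEproof}
\emph{Segment lengths.} Take an LP packet of length $T$. If $T\le1$, then $\sum_js_j^2\le T$. If $T>1$, at most $T+1$ indices $j\ge2$ have $u_j\ge1$, so (C2) gives $E[\nu-1]\le2KT$. Then (C3) gives $E[\sum_{j\ge2}s_j^2]\le K(2K+1)T$. Also $s_1^2\le Tu_1$. The expected sum of $Tu_0$ over the LP packets that arrive in the first $n$ cycles is $\rho_2nE[Y^2]/2$. From now on, let $j$ range over all segments of these packets. Using (C1), we obtain
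\begin{equation}
E\Big[\sum_j(s_j+s_j^2)\Big]\le C_K\,\rho_2mn .
\label{eq:squares}
\end{equation}

\emph{Excess backlog.} Let $J(t)$ be the operating time that $\pi$ does not spend on HP work. The HP backlog under $\pi$ is $Z+J$, which exceeds $V$ by $\Delta=J-I\ge0$. Suppose that segment $j$ ends at time $e_j$ with HP backlog $v_j$. Let $\tau_j$ be the time that this backlog would take to empty if only HP work were served after $e_j$. At time $e_j+\tau_j$ we have $Z+J(e_j)=0$, so $I\ge J(e_j)$ from then on. When $\pi$ leaves an operating channel unused, the HP backlog is zero and $J=I$. Consequently, all the growth of $J$ from the value $I(t)$ to the value $J(t)$ took place in segments with $e_j+\tau_j>t$. This shows that
\[
\Delta(t)\le\sum_js_j\,\mathbf 1\{e_j-s_j\le t<e_j+\tau_j\},\qquad t<t_{n+1}.
\]
We have $E[s_jv_j]\le E[s_j(4+s_j)]$. Lemma~\ref{lem:clear}, inequality~\eqref{eq:squares} and $\rho_2<\eps$ now give
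\begin{equation}
E\int_0^{t_{n+1}}\Delta(t)\,dt\le E\Big[\sum_js_j(s_j+\tau_j)\Big]\le\frac C\eps E\Big[\sum_j(s_j+s_j^2)\Big]\le C_K\,mn .
\label{eq:excess}
\end{equation}

\emph{System time.} Let $\Gamma$ be the operating time between the departures of an HP packet under Pr and under $\pi$. It is the sum of $\Delta$ at its arrival, the rest of the segment then in progress, and the segments that start during its stay. Since HP arrivals are Poisson, the averages of these three terms are at most $C_K$, by~\eqref{eq:excess}, \eqref{eq:squares} and (C4) respectively. Lemma~\ref{lem:wald} completes the proof.
\end{IEEEproof}

Conditions (C1)--(C3) were used only to obtain~\eqref{eq:squares}, which is immediate when $Y$ is bounded. FP satisfies (C4) trivially. For bounded $Y$, FP therefore proves all three cases of Theorem~\ref{thm:main}(a). We assume in the rest of this section that $Y$ is unbounded.

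\subsection{Preemption in case of failure}
\label{sec:fp}

Let $E[Y^3]<\infty$. If an LP packet starts in the operating period in which it arrives, then $u_1\le u_0$. Otherwise, at the beginning of the next operating period, let $v$ be the HP backlog plus the backlog of earlier LP packets. By work conservation, the packet starts when the single-class queue with initial backlog $v$ empties. Hence $u_1$ is the corresponding $\chi$, and~\eqref{eq:moments} gives (C1).

For $j\ge2$, segment $j-1$ ended with a failure. The packet resumes when the HP queue next empties, so $u_j$ is again a variable $\chi$. Thus~\eqref{eq:unit} gives (C2). If $E[Y^4]<\infty$, then~\eqref{eq:moments} gives (C3), and case 1 follows from Lemma~\ref{lem:cost}.

\subsection{Reserve discipline}

Let $\PP(Y>y)=O(y^{-4})$, so that $E[Y^3]<\infty$. Put $q=\psi(1)=1-\lambda_1E[1-e^{-T_1}]$. If $q\ge1/2$, the reserve discipline is FP. If $q<1/2$, it is FP with one change: \emph{when an operating period begins with an LP packet present and an HP backlog below $4$, the oldest LP packet gets the channel.} We call such a segment \emph{voluntary}. This discipline is work-conserving. It keeps some HP work in reserve, so that a long operating period is less likely to empty the HP queue.

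\subsubsection{Two estimates}
The function $\psi(\eta)=(1-\rho_1)\eta+\lambda_1E[e^{-\eta T_1}-1+\eta T_1]$ has $\psi(\eta)/\eta^2$ nonincreasing. For $k\ge1$, it follows that $\Phi(q/k)\le k^{-1/2}$ and $\Phi(kq)\ge k^{1/2}$. Markov's inequality and~\eqref{eq:busy} give
\[
\PP(qB(v)>k)\le2vk^{-1/2},\qquad \PP(qB(1)<1/k)\le e^{1-\sqrt k}.
\]
Integrating against $dk/k$ on $[1,\infty)$, we obtain
\begin{equation}
E[\log^+(qB(v))]\le4v,\qquad E\Big[\log^+\frac1{qB(1)}\Big]\le C .
\label{eq:logB}
\end{equation}
Next, for $j\ge2$, let $v_0$ be the HP backlog at the beginning of the first operating period after segment $j-1$. Then
\begin{equation}
E[v_0\mid s_{j-1},\ \nu\ge j]\le4+\rho_1(s_{j-1}+E[R])\le5+s_{j-1}.
\label{eq:v0}
\end{equation}
To prove (C3), it thus suffices to show that $E[u_j^2]\le C(1+v_0)$, given the history at that time.

\subsubsection{The case $q\ge1/2$}
By~\eqref{eq:log} with $w=0$ and by~\eqref{eq:logB}, we have $E[u_j^2]\le C(1+E[\log(1+B(v_0))])\le C(1+v_0)$. The other conditions were checked in Section~\ref{sec:fp}.

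\subsubsection{The case $q<1/2$}
A voluntary segment starts with a fresh operating period. A segment that is not voluntary starts at the emptying time described in Section~\ref{sec:fp}. This gives (C1). If segment $j\ge2$ is voluntary with conditional probability $p$, then by~\eqref{eq:unit} the conditional probability of $u_j\ge1$ is at least $\max(p\,\PP(Y\ge1),\,c-p)$. This gives (C2).

For (C3), the voluntary case contributes at most $E[Y^2]$. For the other case, follow the single-class queue started from $v_0$, which agrees with the real HP queue until segment $j$ starts. Divide its path into \emph{attempts}. An attempt begins at the start of an operating period with backlog $v\ge4$. It runs until the backlog is $1$ with the channel operating, and then to the end of that period. A new attempt begins with the next period if the queue has not emptied and the backlog is then at least $4$. A segment that is not voluntary must start in the last period of some attempt.

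In one attempt, the descent to level $1$ is described by the walk with $S_1=B(v-1)$. Clearing the last unit takes an independent copy $B'$ of $B(1)$. If the segment starts in this attempt and is not voluntary, then $u_j=\chi-B'$. By~\eqref{eq:log} and~\eqref{eq:logB},
\[
E\big[((\chi-B')^+)^2\big]\le E[Y_N^2;Y_N>B']\le C\big(1+E[\log^+(S_1/B')]\big)\le Cv .
\]
After it reaches $1$, the backlog stopped at zero is a nonnegative supermartingale for the rest of the period. The following recovery adds a mean of $\rho_1E[R]<1$. So the initial backlog of the next attempt, taken as zero if there is none, has mean at most $2\le v/2$. Summing over the attempts gives $E[u_j^2]\le E[Y^2]+2Cv_0$, which proves (C3).

For (C4), let $H$ be the time after the arrival of an HP packet until $4$ further units of HP work have arrived. None of this work is served before the packet, so every segment that starts during its stay is voluntary and starts within time $H$. Since $q<1/2$,
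\[
\PP(H>t)\le e^4E[e^{-A(t)}]\le e^{4-t/2}.
\]
Moreover, $H$ is independent of the channel. As in Lemma~\ref{lem:wald}, the operating periods that begin within this time have expected total length at most $C(1+E[H])\le C$. This proves (C4), and case 2 follows.

\subsection{Age-limited discipline}

Let $E[Y^2]<\infty$. The \emph{age} of an operating period is the time since it began. By~\eqref{eq:bias}, we can choose $z$, depending only on $Y$ and $\theta$, so that in every instance
\begin{equation}
\sup_x\PP_x(Y_N>z)\le\frac{1-\theta}2 .
\label{eq:age}
\end{equation}
The age-limited discipline is FP with one change: \emph{no segment is started at an age greater than $z$.} At such ages the link idles if it has no HP work and no segment in progress.

Given that a segment starts at age $\alpha\le z$, the length of the period is distributed as $Y$ conditioned on $Y>\alpha$. For every $j\ge1$ we therefore have, conditionally, $\PP(u_j\ge1)\ge\PP(Y>z+1)$ and $E[u_j^2]\le E[Y^2]/\PP(Y>z)$. Conditions (C1)--(C4) hold, and Lemma~\ref{lem:cost} bounds the penalty.

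It remains to prove stability. Write $I=I^{\le}+I^{>}$, according to whether the unused time has age at most $z$ or greater than $z$. We have $I(t)/t\to\eps$. The single-class queue at cycle starts couples with a stationary ergodic version~\cite{loynes}, so $I^>(t)/t$ also converges almost surely to a constant. For almost every $w$, the function $I$ passes the level $w$ at the time when the single-class queue with initial backlog $w$ empties. By~\eqref{eq:age}, the age at that time exceeds $z$ with probability at most $(1-\theta)/2$. Integrating over $w$ gives $E[I^>(t)]\le(1-\theta)\eps t/2+o(t)$. Hence
\[
\lim_{t\to\infty}\frac{I^\le(t)}t\ge\frac{1+\theta}2\,\eps>\rho_2 .
\]
Let $F$ be the LP backlog plus $\Delta$. Its increments are the LP arrivals, plus the operating time left idle, minus the increments of $I$. While $F>0$, the link idles only when the HP backlog is zero and the age exceeds $z$, and such time belongs to $I^>$. So $F$ is at most the backlog of a queue with the LP arrivals as input and cumulative service capacity $I^\le$. That backlog is $o(t)$ almost surely. This proves stability and completes the proof of Theorem~\ref{thm:main}(a).

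\section{Lower Bounds}
\label{sec:lower}

We now prove Theorem~\ref{thm:main}(b). We assume $E[Y^2]<\infty$ until Section~\ref{sec:infinite}.

\subsection{Links with short recovery periods}

For $0<\eps\le\kappa\le1/8$ and $L>0$, consider the instance
\begin{equation}
R=\kappa,\qquad T_1=\kappa^2,\qquad \rho_1=\frac1{1+\kappa}-\eps,\qquad T_2=L,\qquad \rho_2=\theta\eps .
\label{eq:instance}
\end{equation}
Here $\kappa/2\le1-\rho_1\le2\kappa$. Lemma~\ref{lem:pr} and Kingman's bound give
\begin{equation}
\DP\le C\kappa^2/\eps .
\label{eq:small}
\end{equation}
Fix a failure-preemptive discipline $\pi$. Let $V_n$ be its HP backlog at $t_n$, and let $\bar V=\limsup_n n^{-1}\sum_{k\le n}E[V_k]$. An HP packet that arrives in the first $\min(Y_n,1)$ time units of cycle $n$ has system time at least $V_n-1$. Since $Y_n$ is independent of $V_n$,
\begin{equation}
D^\pi\ge c(\bar V-1).
\label{eq:DV}
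\end{equation}

Fix $\beta\ge0$ and $M>0$. If period $n$ contains a segment that starts with HP backlog at most $\beta$ and lasts until the failure, let $\sigma_n$ be its length. Otherwise let $\sigma_n=0$. Put $g(s)=\min\big((s/2-\beta-2)^+,M\big)^2$.

\begin{lemma}\label{lem:lower}
In the instance~\eqref{eq:instance},
\[
\bar V\ge\frac1{4\eps m}\liminf_{n\to\infty}\frac1n\sum_{k=1}^nE[g(\sigma_k)].
\]
\end{lemma}
\begin{IEEEproof}
Let $X_n=Z(t_{n+1})-Z(t_n)$. It is independent of $V_n$, has mean $-\eps m$, and satisfies $V_{n+1}\ge V_n+X_n+\sigma_n$. Define the nondecreasing convex function
\[
f(v)=\int_0^{(v-\beta-2)^+}2\min(u,M)\,du .
\]
Convexity gives $E[f(V_n+X_n)]\ge E[f(V_n)]-2\eps mE[V_n]$, and we always have $f(V_{n+1})\ge f(V_n+X_n)$.

Suppose that $\sigma_n=s>4$, as is necessary for $g(\sigma_n)>0$. Let $H$ be the HP work that arrives between the start of the segment and $t_{n+1}$. It has conditional mean $\rho_1(s+\kappa)$ and variance at most $\kappa^2(s+\kappa)$. Chebyshev's inequality gives
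\[
\PP(H>s+2)\le\frac{\kappa^2(s+\kappa)}{(1+\kappa s/2)^2}\le\frac18,\qquad
\PP(H<s/2)\le\frac{16\kappa^2(s+\kappa)}{s^2}\le\frac18 .
\]
Outside these two events, $V_{n+1}\ge s/2$ and $V_n+X_n\le\beta+H-s\le\beta+2$. Then $f(V_{n+1})-f(V_n+X_n)\ge g(s)$. Therefore
\[
E[f(V_{n+1})]-E[f(V_n)]\ge\tfrac12E[g(\sigma_n)]-2\eps mE[V_n].
\]
Sum this inequality over $n$ cycles and divide by $n$. If $\bar V<\infty$, then $E[f(V_{n+1})]\le2ME[V_{n+1}]=o(n)$ along a subsequence, and the result follows.
\end{IEEEproof}

\subsection{Work-conserving disciplines}
\label{sec:wc}

Suppose that $y^4\PP(Y>y)$ is unbounded. For large $y$, put
\begin{equation}
p=\PP(Y>y),\qquad \kappa=p^{1/4},\qquad \eps=\kappa^3y,\qquad b=\kappa y/8 .
\end{equation}
Since $y^2p\to0$, we have $\eps\le\kappa\le1/8$. We also take $y\ge256$. We will show that, for all sufficiently large $L$, every work-conserving failure-preemptive discipline has $\bar V\ge c\theta\kappa y$. We may assume that $\bar V\le\theta b/16$, since otherwise there is nothing to prove.

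\subsubsection{LP work is often present}
Let $k=\lfloor L/(4\eps m)\rfloor$ and $n>k$. As $L\to\infty$, the probability that an LP packet arrives in the $k$ cycles before $t_n$ tends to $1-e^{-\theta/4}>\theta/8$. By the law of large numbers, $Z(t_n)-Z(t)\ge-L/2$ for all $t$ in these cycles, with probability tending to one. For large $L$, the total backlog at $t_n$ therefore exceeds $b$ with probability at least $\theta/8$, whatever the discipline.

By Markov's inequality, the long-run average of $\PP(V_n>b)$ is at most $\theta/16$. So an expected fraction at least $\theta/16$ of the periods begin with $V_n\le b$ and an LP packet present.

\subsubsection{Long periods force long segments}
Call such a period \emph{bad} if three further conditions hold:
\begin{itemize}
\item $Y_n>y$;
\item for all $u\le y/2$, at most $\rho_1u+b/2$ units of HP work arrive in $[t_n,t_n+u]$;
\item no LP packet is completed in the period.
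\end{itemize}
The first two conditions are independent of each other and of the past. By Kolmogorov's inequality, the second fails with probability at most $\kappa^2(y/2)/(b/2)^2=128/y\le1/2$. On average there are at most $\theta\eps m/L$ LP completions per cycle. For large $L$, the expected fraction of bad periods is thus at least $\theta p/64$.

In a bad period, the HP work available during the first $y/2$ time units is at most $3b/2+\rho_1y/2<y/2$. Work conservation forces a segment to start within this time. Only HP work is transmitted before it, so it starts with HP backlog at most $3b/2$. It lasts until the failure, and its length is at least $y/2$.

Apply Lemma~\ref{lem:lower} with $\beta=2b$ and $M=y$. In a bad period $g(\sigma_n)\ge y^2/64$, so $\bar V\ge c\theta py^2/\eps=c\theta\kappa y$, as claimed. With~\eqref{eq:small} and~\eqref{eq:DV}, every work-conserving failure-preemptive $\pi$ satisfies
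\begin{equation}
D^\pi\ge c\theta\big(y^4\PP(Y>y)\big)^{1/4}-C,\qquad\text{while}\qquad \DP\le C\big(y^4\PP(Y>y)\big)^{-1/4}.
\label{eq:wc}
\end{equation}
Let $y\to\infty$ along a sequence on which $y^4\PP(Y>y)\to\infty$. Then $\kappa\to0$, and we obtain the required instances for case 2. They also serve for case 1.

\subsection{Preemption in case of failure}
\label{sec:fplower}

For case 1, it remains to treat $Y$ with $\PP(Y>y)=O(y^{-4})$ and $E[Y^4]=\infty$. Then $E[Y^3]<\infty$, and~\eqref{eq:moments} gives a constant $C_1$ with $E_x[\chi]\le C_1$. For large $M$, use~\eqref{eq:instance} with $\kappa=M^{-2}$ and $\eps=M^{-3}$, and take $\beta=0$. By~\eqref{eq:small}, $\DP\le C/M$. By~\eqref{eq:busy} and~\eqref{eq:walk},
\begin{equation}
0<1-E[\xi_n]\le\frac3M,\qquad \mathrm{Var}(\xi_n)\le9,\qquad E[B(\tfrac12)]\ge\frac{M^2}4,\qquad \mathrm{Var}(B(\tfrac12))\le4M^2 .
\label{eq:par}
\end{equation}

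\subsubsection{The bias towards long periods}
We claim that there is a constant $z_2$ such that $G_x(2z)\ge cz^2$ whenever $z_2\le z\le M\le x$. Let $n_0$ be the first $n$ with $U_n<z$. Applying~\eqref{eq:moments} to the walk shifted by $z$ gives $E_x[z-U_{n_0}]\le C_1$. So $U_{n_0}\ge z/2$ with probability at least $1/2$ when $z\ge4C_1$.

Now follow the walk for $k=\lfloor c'z^2\rfloor$ more periods, adding $\xi_n$ and subtracting $Y_{n+1}$ in turn. By~\eqref{eq:par}, the means of the partial sums are at most $1+3k/M\le z/8$ in absolute value, if $c'$ is small and $z_2$ is large. By Kolmogorov's inequality, the centered partial sums stay within $z/8$ with probability at least $1/2$, again for small $c'$. On these events, all $k$ periods have $n\le N$ and $S_n\le2z$. This proves the claim.

Argue as in~\eqref{eq:comp}, keeping only the terms with $S_n\le Y_n/2$, and use the claim with $z=Y/4$. For $x\ge M$ and $y_1=\max(16,4z_2)$, we obtain
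\begin{equation}
E_x[g(\chi);\chi\le M]\ge E[g(Y/2)G_x(Y/2);\,y_1\le Y\le M]\ge c\Lambda_M,
\label{eq:fourth}
\end{equation}
where $\Lambda_M=E[Y^4;y_1\le Y\le M]$.

\subsubsection{Counting the segments}
Take $L>8M$ large, an LP packet, and an index $2\le j\le L/(4C_1)$. By Section~\ref{sec:fp}, each segment after the first has mean at most $C_1$. The first has mean at most $C$ on average over the packets. By Markov's inequality, $s_1+\dots+s_{j-1}\le3L/4$ with average probability at least $1/2$, where segments after completion count as zero.

On this event segment $j$ exists. By~\eqref{eq:unit} and $E[u_j]\le C_1$, we have $1\le u_j\le M$ with conditional probability at least $c$, for large $M$. At least $1/2$ unit of HP work then arrives during segment $j$, with probability at least $3/4$ by Chebyshev's inequality. By~\eqref{eq:par}, the walk that determines $u_{j+1}$ then starts at $S_1\ge M$ with probability at least $1/2$. If $u_{j+1}\le M$, segment $j+1$ lasts until the failure, because $3L/4+2M<L$.

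By~\eqref{eq:fourth}, each packet therefore contributes on average at least $cL\Lambda_M$ to $\sum_ng(\sigma_n)$. There are $\theta\eps m/L$ packets per cycle. Each contributes at most $ML$, and the expected number still unfinished after $n$ cycles is $o(n)$. Lemma~\ref{lem:lower} and~\eqref{eq:DV} give
\begin{equation}
D^{\mathrm{FP}}\ge c\theta\Lambda_M-C,\qquad\text{while}\qquad\DP\le C/M .
\label{eq:fplower}
\end{equation}
Since $\Lambda_M\to\infty$, this gives the required instances.

\subsection{Operating periods with infinite variance}
\label{sec:infinite}

Let $E[Y^2]=\infty$. Take $R=\kappa\le1/8$, $T_1=\kappa^2$ and $\rho_1=1/4$. In Lemma~\ref{lem:pr} we have $r\le5/8$, so $W\le\sup_{k\ge0}\sum_{i\le k}(\kappa-3Y_i/8)$. This bound is integrable and decreases to zero almost surely as $\kappa\to0$. Hence $\DP\to0$.

Now fix $\kappa$, and let $T_2=2\ell$ and $\rho_2=\theta\eps$. Choose $z>0$ with $E[(Y-z)^+]\le\rho_2m/4$. Call a period \emph{exposed} if a segment starts in it at age at most $z$, for a packet with more than $\ell$ work remaining. Under a stable discipline, the first halves of LP packets receive at least $\rho_2m/2$ service per cycle in the long run. In period $n$ they receive at most $z\mathbf 1\{\text{exposed}\}+(Y_n-z)^+$. So the long-run fraction of exposed periods is at least $\rho_2m/(4z)$.

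When a period first becomes exposed, its length is conditionally at least as large as $Y$ in distribution. The segment then started has length $s\ge\min((Y_n-z)^+,\ell)$. The HP packets that arrive during it wait an expected total of $\lambda_1s^2/2$ for its end. Every stable failure-preemptive discipline therefore has
\[
D^\pi\ge\frac{\rho_2}{8z}\,E\big[\min((Y-z)^+,\ell)^2\big],
\]
which tends to infinity with $\ell$. As $\DP$ does not depend on $\ell$, we can let $\kappa\to0$ and choose $\ell$ large for each $\kappa$. This covers all three cases and completes the proof of Theorem~\ref{thm:main}.

\subsection{Case Study: Pareto Operating Periods}

Suppose that $\PP(Y>y)$ is asymptotic to a multiple of $y^{-\gamma}$, with $\gamma>1$. Table~\ref{tab:pareto} summarizes Theorem~\ref{thm:main} for this case.

\begin{table}[h]
\centering
\caption{Worst-case HP penalty, in mean cycles, for Pareto operating periods and fixed $\theta<1$.}
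\label{tab:pareto}
\begin{tabular}{|l|c|c|c|c|}
\hline
Failure-preemptive discipline & $1<\gamma\le2$ & $2<\gamma<4$ & $\gamma=4$ & $\gamma>4$\\
\hline
FP & unbounded & unbounded & unbounded & bounded\\
Best work-conserving & unbounded & unbounded & bounded & bounded\\
Best stable & unbounded & bounded & bounded & bounded\\
\hline
\end{tabular}
\end{table}

For $\gamma=3$, the operating periods have finite variance. On the links of Section~\ref{sec:wc} with recovery time $\kappa$, inequality~\eqref{eq:wc} gives an average HP system time of $O(\kappa^{1/3})$ under Pr, and of $\Omega(\kappa^{-1/3})$ under every work-conserving failure-preemptive discipline. The age-limited discipline carries the same traffic with an average HP system time of $O(1)$. For $\gamma=4$, inequality~\eqref{eq:fplower} gives $\Omega(\log(1/\kappa))$ under FP, while the reserve discipline achieves $O(1)$ on the same links.

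\section{Conclusion and Future Work}
\label{sec:conclusion}

We characterized the operating periods for which preemption at failures alone gives a uniformly bounded HP penalty with two Poisson classes. FP needs a finite fourth moment, and work-conserving scheduling can gain only the boundary case. With slack in the LP load, declining to start LP packets late in an operating period reduces the requirement to a finite variance.

These are worst-case statements, and we have not optimized the constants. The examples use long LP packets, and those with finite variance also use short recoveries and an HP load close to capacity. For the age-limited discipline we proved that the LP traffic is carried, but we did not bound its delay. The trade-off between the two delays, and the extension to more classes, remain to be studied.

\begin{thebibliography}{99}
\bibitem{afs} A. Azarfar, J.-F. Frigon, and B. Sans\`o, ``Priority queueing models for cognitive radio networks with traffic differentiation,'' arXiv:1203.6413.
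\bibitem{fg} A. Federgruen and L. Green, ``Queueing systems with service interruptions,'' \emph{Oper. Res.}, vol. 34, no. 5, 1986.
\bibitem{sengupta} B. Sengupta, ``A queue with service interruptions in an alternating random environment,'' \emph{Oper. Res.}, vol. 38, no. 2, 1990.
\bibitem{ott} T. J. Ott, ``On the M/G/1 queue with additional inputs,'' \emph{J. Appl. Probab.}, vol. 21, no. 1, 1984.
\bibitem{schrage} L. Schrage, ``A mixed-priority queue with applications to the analysis of real-time systems,'' \emph{Oper. Res.}, vol. 17, no. 4, 1969.
\bibitem{shb} Z. Scully and M. Harchol-Balter, ``How to schedule near-optimally under real-world constraints,'' arXiv:2110.11579, 2021.
\bibitem{rps} S. Ramakrishna, E. Peng, and Z. Scully, ``Priority scheduling in the M/G/1 with preemption overhead,'' arXiv:2605.01522, 2026.
\bibitem{my} I. Meilijson and U. Yechiali, ``On optimal right-of-way policies at a single-server station when insertion of idle times is permitted,'' \emph{Stochastic Process. Appl.}, vol. 6, 1977.
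\bibitem{cns} R. B. Cooper, S.-C. Niu, and M. M. Srinivasan, ``When does forced idle time improve performance in polling models?'' \emph{Management Sci.}, vol. 44, no. 8, 1998.
\bibitem{hld} S. Huang, X. Liu, and Z. Ding, ``Optimal transmission strategies for dynamic spectrum access in cognitive radio networks,'' \emph{IEEE Trans. Mobile Comput.}, vol. 8, no. 12, 2009.
\bibitem{mogulskii} A. A. Mogul'skii, ``Absolute estimates for moments of certain boundary functionals,'' \emph{Theory Probab. Appl.}, vol. 18, 1973.
\bibitem{lotov} V. I. Lotov, ``Inequalities for the moments and distribution of the ladder height of a random walk,'' \emph{Siberian Math. J.}, vol. 43, no. 4, 2002.
\bibitem{asmussen} S. Asmussen, \emph{Applied Probability and Queues}, 2nd ed. Springer, 2003.
\bibitem{loynes} R. M. Loynes, ``The stability of a queue with non-independent inter-arrival and service times,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 58, 1962.
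\end{thebibliography}

\end{document}
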